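# Scheduling Long Time-Critical Jobs on Spot Instances Using Few Random Bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A job of length $L$ must finish by a hard deadline $D$, using unreliable spot instances or on-demand instances that cost $K$ times as much. When the scheduler acts in each time slot before learning that slot's availability, deterministic policies have competitive ratio $K$ and randomized policies reach order $\sqrt K$. This paper asks how much randomness the improvement needs. For every fixed $D/L>1$ and long jobs ($L$ at least a constant times $K^2$), we prove that the best mixture of $N$ deterministic policies has ratio $\Theta(K/N+\sqrt K)$. The answer is therefore $\frac12\log_2K$ bits, up to an additive constant. If past availability is visible, $D\ge 2L$ and $N\le1+\sqrt K$, the optimal ratio tends to exactly $1+(K-1)/N$ as $L$ grows. Policies that draw their on-demand reservations in advance need twice as many bits, since their optimal ratio is $\Theta(K/\sqrt N+\sqrt K)$. Our main result is that the smaller budget suffices even if the scheduler sees nothing of the spot market while it runs on-demand. Our algorithm encodes messages in its reservation patterns, so that an adversary attacking two outcomes of the coin flips carries warnings between them. Its constants are large and depend on $D/L$.

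## I. Introduction

Cloud providers sell spare capacity as spot instances, which are cheap but may disappear at any time. A job with a hard deadline can wait for them only so long. Once its slack is gone, it must finish on on-demand instances at $K$ times the price, even if spot capacity returns a moment later. Renting on-demand early insures against this outcome, but only when the rental coincides with a spot outage.

Wu et al. [2] formulated this problem and showed that deterministic policies have ratio essentially $K$. Bhuyan, Bhatia, Kodialam and Lakshman [1] proposed ROSS, which places one on-demand interval at random, and identified $\sqrt K$ as the scale of the randomized ratio.

These works leave open what lies between no randomness and unlimited randomness. *What is each random bit worth, and how many are needed to get from $K$ to order $\sqrt K$?* The question also has a deterministic meaning. A mixture of $N$ policies is a way to run $N$ identical jobs on one availability trace, with one policy per job. We are thus also asking how large a batch must be before it can do without randomness.

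We call the $N$ policies *seeds*. If all seeds see past availability, they can take turns buying insurance. The difficulty arises when the scheduler is *blind*, meaning that it learns availability only by requesting a spot instance. A blind seed cannot observe whether its own rentals met an outage. It also has nobody to ask, because only one seed is ever run. We show that the adversary can be made to tell it.

*Main Contributions:* We work in a slotted model in which actions precede observations and, as in the analysis of [1], switching is free.

- **Exact Value of a Random Bit:** Every $N$-seed policy has ratio at least $1+(K-1)/N$ (Theorem 1). When past availability is visible, our policy RELAY attains this value as $L\to\infty$, for all $N\le 1+\sqrt K$ and $D\ge\frac{1+2\sqrt K}{1+\sqrt K}L$ (Theorem 2). In this range each bit halves the excess ratio.
- **Blindness Costs Only a Constant Factor:** For fixed $D/L>1$ and long jobs, our blind policy ECHO has ratio $O(K/N+\sqrt K)$, which is the optimal order (Theorem 3 and Corollary 1).
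- **Advance Reservations Double the Bits:** In the same regime, policies that fix their reservations at time zero have optimal ratio $\Theta(K/\sqrt N+\sqrt K)$ (Theorem 4). With $\frac12\log_2K$ bits they reach only $\Theta(K^{3/4})$.

## II. Related Work

The closest works are [1] and [2]. In a model with changeover delays, Wu et al. [2] also analyze a random combination of two greedy policies, whose ratio is about $(K+1)/2$ for $D\ge2L$. This anticipates the case $N=2$ of Theorem 2. RELAY takes its insurance window of length $L$ from ROSS, and our square-root lower bound adapts the two-strategy adversary of [1]. Other recent work treats average-delay targets [3], multiple regions [4] and the probing of availability [5]. To our knowledge, the trade-off with the number of seeds has not been studied for this problem.

Online algorithms with few random bits go back to Reingold, Westbrook and Sleator [6]. Cosson and Massoulié [7] treat metrical task systems and develop the view of seeds as a team, which we adopt. Paging is treated in [8]. In those settings all seeds see the same input. Blind feedback is instead the one-sided feedback of apple tasting [9], whose deterministic version was studied by Chase and Mehalel [10].

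Signalling through actions is familiar from multi-player bandits [11], where the players run simultaneously and collide. Our seeds never interact. Our coding tool is list decoding [12] through a weighted Johnson-type bound [13]. Theorem 4 adapts two ideas from sampling: pairwise independence [14], and defeating several seeds whose samples have a small union [15].

## III. System Model

Time consists of the slots $[D]=\{1,\dots,D\}$. The job needs $L\ge2$ slots of work, and its initial slack is $S=D-L\ge1$. Put $\mu=\max\{1,L/S\}$. An oblivious adversary fixes a *trace*, which is a set $U\subseteq[D]$ of *outages*. In each slot, until the job finishes, the scheduler idles or takes one of two actions:

- **Request spot.** This gives one unit of work at cost $1$ if the slot is not in $U$. Otherwise it gives and costs nothing.
- **Rent on-demand.** This gives one unit of work at cost $K>1$.

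The action is chosen before the status of the slot is revealed. The deterministic lower bound of [1] needs a convention of this kind. Without one, it would be optimal to take spot whenever it is available and otherwise idle unless the slack is zero. Every policy must meet the deadline on every trace and for every outcome of its coins.

### A. Competitive Analysis

A run with $X$ on-demand slots costs $L+(K-1)X$. The offline optimum costs $L+(K-1)v$, where $v=\max\{0,|U|-S\}$.

**Definition 1.** The competitive ratio of a policy is
$$CR=\max_U\frac{L+(K-1)\,\mathbb E X}{L+(K-1)v}.$$
An *$N$-seed policy* is a probability distribution, not necessarily uniform, on at most $N$ deterministic policies.

A policy that never flips more than $\beta$ coins is a $2^\beta$-seed policy. Every policy has $CR\le K$, and
$$\mathbb EX\le xL+yv\ \text{ for all }U\quad\Longrightarrow\quad CR\le\max\{1+(K-1)x,\ y\}.\tag{1}$$

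### B. Impact of Deadlines on Reservations

Each slot without progress uses one unit of slack. We describe our policies by *plans*. A plan is an online rule that selects a set $C\subseteq[D]$ of *covered* slots. The scheduler rents on-demand in covered slots and whenever the slack is zero. It requests spot otherwise.

For the analysis, we continue the plan to the end of the horizon, as if the job never finished and the slack never ran out. Call the real run *forced* if its slack reaches zero before completion. Let $F\le L$ be the work remaining at that moment, with $F=0$ for an unforced run. Slack is lost only at uncovered outages, so a forced run has $|U\setminus C|\ge S$. Hence
$$X\le|C|+F,\qquad\text{and a forced run has }\ |U|\ge S\ \text{ and }\ v\ge|C\cap U|.\tag{2}$$
Forcing a seed that has covered many outages is therefore expensive for the optimum too.

### C. Few versus Many Seeds

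We compare three classes of policies.

- A **monitored** policy learns the status of every slot once the slot ends.
- A **blind** policy learns it only for slots in which it requested spot.
- A **calendar** policy follows a plan whose covered set is drawn at time zero. ROSS without its warm-up is of this type.

Their optimal $N$-seed ratios satisfy $R_{\rm mon}(N)\le R_{\rm blind}(N)\le R_{\rm cal}(N)$.

**Theorem 1.** *Every monitored $N$-seed policy has $CR\ge1+(K-1)/N$. Every monitored policy, with any amount of randomness, has $CR\ge\frac1{12}\min\{K,\sqrt{\mu K}\}$.*

All proofs are in Section VI. They use no theorem of [1], because two of its statements do not hold in this model.

First, take $D=2L$ and one outage lasting from $L/2$ to $3L/2$, so that $v=0$. A uniformly placed interval in Algorithm 1 of [1] ends before the outage with probability $\frac12-o(1)$ as $K\to\infty$. Half the job is then forced, and the ratio is at least $(\frac14-o(1))K$. The analysis in [1] replaces this random progress by its mean.

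Second, the lower bound stated in [1] for tight deadlines is linear in $K$, and Theorem 2 below goes under it.

## IV. Spot Processing with Few Seeds

### A. RELAY: Monitored Scheduling

RELAY passes a token around the seeds. The holder rents on-demand until it has covered one outage, and the token then moves on.

> **Algorithm 1: RELAY**
> 1. Draw $i$ uniformly from $\{0,\dots,N-1\}$.
> 2. Cover slot $t\le L$ if the number of outages before $t$ is congruent to $i$ modulo $N$.
> 3. Cover no slot after $L$.

**Theorem 2.** *Let $G=\max\{N-1,\ (N-1)L/S-1\}$. Then*
$$CR_{\rm RELAY}\le\max\Big\{1+\frac{K-1}{N}+\frac{(K-1)(G+1)}{L},\ G\Big\}.$$
*In particular, if $N\le1+\sqrt K$ and $D\ge\frac{1+2\sqrt K}{1+\sqrt K}L$, then*
$$0\le R_{\rm mon}(N)-\Big(1+\frac{K-1}N\Big)\le\frac{(K-1)N}{L}.$$

When $\sqrt K$ is an integer, $1+\sqrt K$ seeds give the limiting ratio $\sqrt K$. This is the value stated for ROSS, under the same deadline threshold.

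### B. ECHO: Blind Scheduling

A blind token holder would not know when to pass the token. A blind seed can, however, see whether the outages avoid *another* seed's pattern. To starve seed $j$ of covered outages, the adversary must keep outages away from $j$'s pattern. This leaves a readable copy of that pattern in the trace. ECHO exploits the copy in three steps.

1. **Reporting.** Each seed's pattern encodes a report of the seeds it has seen being starved.
2. **Cross-checking.** The adversary can also plant forged patterns. A seed trusts a report only if it agrees with the seed's own observations about everyone else. A forgery can then mislead at most one seed.
3. **Escalation.** A seed that finds itself in a trusted report covers more slots. Otherwise its rate slowly decays.

The patterns come from the following code. For a set $W_a\subseteq[n]$ with nominal density $r_a$, define its *deficit* on $V\subseteq[n]$ by
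$$d(a,V)=\frac{|V|}{n}-\frac{|V\cap W_a|}{r_an}.$$
The deficit is large when $W_a$ receives much less than its share of $V$.

**Lemma 1.** *Let $H\ge2$ and $\theta=1/H$. Let $\mathcal A$ be a finite set of names with rates $r_a\in[r_{\min},1]$, where $r_{\min}>0$. If $n\ge250H^4r_{\min}^{-2}\ln(2|\mathcal A|^2)$, there are sets $W_a\subseteq[n]$ with $|W_a|\le2r_an$ such that for every $V\subseteq[n]$:*

*(i) the names with $d(a,V)\ge\theta$ have total rate at most $2H^2$;*

*(ii) if $a\ne a'$ and $r_{a'}\le\theta/2$, then $|d(a,V\setminus W_{a'})-d(a,V)|\le\theta$.*

Let $N\ge2$ be a power of two, and set
$$H=\lceil13D/S\rceil,\qquad\theta=1/H,\qquad E=H\log_2N,\qquad n=\lfloor D/E\rfloor .$$
Split the first $En$ slots into $E$ *epochs*, each identified with $[n]$. Let $U_e$ be the outages of epoch $e$. The remaining slots are not covered.

*Level* $\ell\in\{0,\dots,E\}$ has rate $r_\ell=2^{\ell/H}/(2HN)$, so the top rate is $r_E=\theta/2$. A *tag* is a triple $(e,j,\ell)$ consisting of an epoch, a seed and a level. A *name* is a triple $(j,\ell,M)$, where the *report* $M$ is any set of tags. In both cases $j$ is the *owner*. Give the name $(j,\ell,M)$ rate $r_\ell$, and fix sets $W_a$ from Lemma 1. These sets are public and use no run-time randomness.

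> **Algorithm 2: ECHO**
>
> Draw $i$ uniformly from $[N]$. Set $\ell_i(1)=0$ and $M_i=P_i=\emptyset$. For $e=1,\dots,E$:
> 1. Cover $W_{a_i}$, where $a_i=(i,\ell_i(e),M_i)$. After the epoch, compute $\hat d(a)=d(a,U_e\setminus W_{a_i})$ for all names $a$ not owned by $i$.
> 2. *Trust* such a name $a=(j,\ell,M)$ if $\hat d(a)\ge2\theta$, $\ell\ge\ell_i(e)$, and every tag of $M$ not owned by $i$ lies in $P_i$.
> 3. *Confirm* each epoch $f<e$ for which the report of some trusted name contains $(f,i,\ell_i(f))$.
> 4. Take the maximum of $0$, $\ell_i(e)-1$, and the numbers $\ell_i(f)+H-(e+1-f)$ for the epochs $f$ just confirmed. Let $\ell_i(e+1)$ be this maximum, capped at $E$.
> 5. For each name $a=(j,\ell,M)$ with $j\ne i$, add the tag $(e,j,\ell)$ to $P_i$ if $\hat d(a)\ge2\theta$. Add it also to $M_i$ if $\hat d(a)\ge4\theta$.

ECHO reads only uncovered slots, so it is blind.

**Theorem 3.** *There is an absolute constant $c_0$ such that, if $N\ge2$ is a power of two and $D\ge c_0H^9(N\log_2N)^3$, then*
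$$CR_{\rm ECHO}\le\max\Big\{1+11H^4\,\frac DL\cdot\frac{K-1}{N},\ \ 2H^2N\Big\}.$$

### C. Optimality of RELAY and ECHO

Calendars cannot achieve the same trade-off.

**Theorem 4.** *For all parameters, $R_{\rm cal}(N)\ge1+(K-1)/(7\sqrt N)$. For fixed $D/L>1$ and $L\ge c_1K^2$, we have $R_{\rm cal}(N)=\Theta(K/\sqrt N+\sqrt K)$. Here $c_1$ and the implied constants depend only on $D/L$.*

With the number of seeds suitably capped, both of our policies have optimal order.

**Corollary 1.** *(a) For every $D>L\ge K$, with absolute constants,*
$$R_{\rm mon}(N)=\Theta\big(\min\{K,\ K/N+\sqrt{\mu K}\}\big).$$
*(b) For fixed $D/L>1$ and $L\ge c_2K^2$, with $c_2$ and the implied constants depending only on $D/L$,*
$$R_{\rm blind}(N)=\Theta(K/N+\sqrt K).$$

For fixed $D/L>1$ and long jobs, the results are as follows.

| Class | Optimal ratio with $N$ seeds | Bits for ratio $O(\sqrt K)$ |
|---|---|---|
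| Monitored | $\Theta(K/N+\sqrt K)$ | $\frac12\log_2K\pm O(1)$ |
| Blind | $\Theta(K/N+\sqrt K)$ | $\frac12\log_2K\pm O(1)$ |
| Calendar | $\Theta(K/\sqrt N+\sqrt K)$ | $\log_2K\pm O(1)$ |

## V. Numerical Illustration

We ran no trace simulations. The table evaluates Theorem 2 at $K=9$, within the range of cost ratios reported in [1], in the limit $L\to\infty$. Each entry is the best bound using at most $N$ seeds. Bold entries are optimal by Theorem 1.

| $D/L$ | $N=1$ | $N=2$ | $N=3$ | $N=4$ | Optimum stated in [1] |
|---|---|---|---|---|---|
| $\ge1.75$ | **9** | **5** | **11/3** | **3** | 3 |
| $1.5$ | **9** | **5** | **11/3** | 11/3 | 5 |
| $1.25$ | **9** | **5** | 5 | 5 | 7 |

Under loose deadlines, two coin flips reduce the ratio from 9 to 3. The bound for ECHO gives nothing at such small $K$.

## VI. Proofs

### Proof of Theorem 1

**Few seeds.** Some seed has probability at least $1/N$. Build the trace slot by slot, making a slot available exactly when this seed rents on-demand. The seed never obtains a spot instance, so it rents on-demand $L$ times. The trace then has $L$ available slots. Thus $v=0$ and $\mathbb EX\ge L/N$.

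**Unlimited seeds.** Let $c$ be the policy's ratio and let $m=\min\{K,\sqrt{\mu K}\}$. We may assume $K\ge12$, since $c\ge1$. Put
$$p=\frac{2S}{L+2S}\le\frac2\mu,\qquad q=\frac1{\sqrt{\mu K}}.$$

In stage 1, slots are independent outages with probability $p$. The stage ends at the $S$-th outage or the $L$-th available slot, whichever comes first. Its number $Y$ of available slots satisfies $\mathbb EY\le S(1-p)/p=L/2$. Write $\mathbb E(L-Y)=zL$, so that $z\ge1/2$.

If $Y<L$, exactly $L-Y$ slots remain, and they form stage 2. If $Y=L$, stage 2 is empty and all remaining slots are available. Let $X_1$ count the on-demand slots of stage 1, and let $b$ count those that are outages. Each action precedes its slot's coin, so $\mathbb Eb=p\,\mathbb EX_1$.

*First adversary.* Make all of stage 2 available. Then $v=0$, which gives $(K-1)\mathbb Eb\le p(c-1)L$.

*Second adversary.* Make the slots of stage 2 independent outages with probability $q$. Then $\mathbb Ev=qzL$, and the law of $b$ is unchanged.

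Exactly $S$ slots of $[D]$ make no progress, counting those after completion. If stage 2 is nonempty, at least $S-b$ of them lie in stage 1, so at most $b$ lie in stage 2. Let $Z$ count the slots of stage 2 without an on-demand rental. Each is an outage with conditional probability $q$, and then makes no progress. Hence $q\,\mathbb EZ\le\mathbb Eb$.

Since $\mathbb EX\ge zL-\mathbb EZ$, competitiveness gives
$$1+(K-1)z-\frac pq(c-1)\le c\,\big(1+(K-1)qz\big).$$
Rearranging and using $z\ge1/2$,
$$c-1\ge\frac{(K-1)(1-q)}{2+(K-1)q+2p/q}.$$
For $K\ge12$ the numerator is at least $7K/12$. The denominator is at most $2+5\sqrt{K/\mu}\le7K/m$. Thus $c\ge m/12$. ∎

### Proof of Theorem 2

Each slot of $[L]$ is covered by exactly one seed, so $\mathbb E|C|=L/N$. A seed covers every $N$-th outage in $[L]$. Hence a prefix of $[L]$ in which it covers $b$ outages contains at most $(N-1)(b+1)$ uncovered outages.

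Suppose a seed is forced at the end of slot $T$. Let $b$ be the number of outages it has covered by then. By (2), $b\le v$.

- If $T\ge L$, the remaining work is at most the number of uncovered outages in $[L]$. So $F\le(N-1)(b+1)$.
- If $T<L$, then $S\le(N-1)(b+1)$. So
$$F\le L-b\le\Big(\frac{(N-1)L}{S}-1\Big)(b+1)+1.$$

In both cases $F\le G(v+1)+1$. Therefore $\mathbb EX\le L/N+G+1+Gv$, and (1) gives the first claim.

Under the further hypotheses, $D\ge(2-1/N)L$, so $(N-1)L/S\le N$. Thus $G=N-1\le\sqrt K\le1+(K-1)/N$. The second claim follows from the first and Theorem 1. ∎

### Proof of Lemma 1

Let $\gamma=\theta^2/9$. Put each slot in each $W_a$ independently with probability $r_a$. We require every $|W_a|$, and every $|W_a\cap W_{a'}|$ with $a\neq a'$, to be within a factor $1\pm\gamma$ of its mean. There are at most $|\mathcal A|^2$ requirements. By the Chernoff bound, each fails with probability at most $2\exp(-\gamma^2r_{\min}^2n/3)$. The hypothesis on $n$ makes the total less than one. Fix sets that meet all the requirements.

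(i) Let $\mathcal B$ be the set of names with $d(a,V)\ge\theta$, and let $w$ be its total rate. Put $g=w-\sum_{a\in\mathcal B}\mathbf 1_{W_a}$. Then
$$\theta w\le\sum_{a\in\mathcal B}r_a\,d(a,V)=\frac1n\sum_{t\in V}g(t).$$
By Cauchy–Schwarz,
$$\theta^2w^2\le\frac1n\sum_{t\in[n]}g(t)^2\le w^2-2(1-\gamma)w^2+(1+\gamma)(w^2+w)=3\gamma w^2+(1+\gamma)w.$$
Since $3\gamma=\theta^2/3$, we get $w\le\frac32(1+\gamma)H^2\le2H^2$.

(ii) We have
$$d(a,V)-d(a,V\setminus W_{a'})=\frac{|V\cap W_{a'}|}n-\frac{|V\cap W_a\cap W_{a'}|}{r_an}.$$
Both fractions lie in $[0,(1+\gamma)r_{a'}]\subseteq[0,\theta]$. ∎

### Proof of Theorem 3

There are $N(E+1)2^{EN(E+1)}$ names, and $r_{\min}=1/(2HN)$. Lemma 1 therefore applies once $n$ exceeds a constant times $H^6N^3E^2$. For large $c_0$, the hypothesis ensures this and also $E\le\theta D$. Note that $E\ge H\ge14$.

Fix a trace, and continue all $N$ plans to the end of the horizon. We use three terms.

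- A name $a$ is *avoided* in epoch $e$ if $d(a,U_e)\ge\theta$.
- A tag $(e,j,\ell)$ is *genuine* if some name with owner $j$ and level $\ell$ is avoided in epoch $e$.
- A seed is *starved* in epoch $e$ if the name it uses there has deficit at least $5\theta$ on $U_e$.

By Lemma 1(i), the names avoided in any one epoch have total rate at most $2H^2$. By Lemma 1(ii), every estimate $\hat d$ computed by any seed is within $\theta$ of the true deficit.

**Step 1: A forgery misleads at most one seed.** By the bound on estimates, every trusted name is avoided in the epoch in which it is trusted, and every tag in any $P_i$ is genuine. Suppose a name's report contains a non-genuine tag owned by $i$. That tag lies in no $P_{i'}$, so no seed $i'\ne i$ trusts the name.

**Step 2: True warnings arrive.** *Suppose $i$ is starved in epoch $f$, and $j\ne i$ is starved in an epoch $e>f$ with $\ell_j(e)\ge\ell_i(e)$. Then $i$ confirms $f$ in epoch $e$.*

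In epoch $f$, seed $j$ estimated the deficit of $i$'s name as at least $4\theta$. So the report $M$ that $j$ uses in epoch $e$ contains $(f,i,\ell_i(f))$.

Now consider any tag of $M$ not owned by $i$. It arose in an earlier epoch, from a name owned by neither $i$ nor $j$, whose deficit $j$ estimated as at least $4\theta$. Seed $i$ estimated the same deficit as at least $2\theta$, so the tag is in $P_i$.

Finally, in epoch $e$ seed $i$ estimates the deficit of $j$'s name as at least $4\theta$. Hence $i$ trusts that name and confirms $f$.

**Step 3: The seeds cover at most $24H^3D$ slots in total.** Levels fall by at most one per epoch. Also, whenever $\ell_i(e)>0$, there are epochs $f<g<e$ such that $i$ confirmed $f$ in epoch $g$ and
$$\ell_i(e)\le\ell_i(f)+H-(e-f).\tag{3}$$
This follows by induction on $e$. A positive level comes either from a confirmation in epoch $e-1$, or from lowering the previous level by one, which preserves (3).

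Fix $e$. Charge each seed $i$ with $\ell_i(e)>0$ to a pair consisting of an earlier epoch and a name avoided in it, as follows.

- If the tag $(f,i,\ell_i(f))$ is genuine, charge $(f,a)$, where $a$ is a name avoided in epoch $f$ with owner $i$ and level $\ell_i(f)$.
- Otherwise charge $(g,a)$, where $a$ is a name that $i$ trusted in epoch $g$ and whose report contains this tag. The level $\ell$ of $a$ satisfies $\ell\ge\ell_i(g)\ge\ell_i(f)-(g-f)$. So (3) gives $\ell_i(e)\le\ell+H-(e-g)$.

In both cases, a seed charged to $(e-k,a)$ has rate at most $2\cdot2^{-k/H}r_a$ in epoch $e$. A pair receives at most one charge of the first kind, from the owner of $a$. By Step 1, it receives at most one charge of the second kind. Therefore
$$\sum_ir_{\ell_i(e)}\le Nr_0+4\cdot2H^2\sum_{k\ge1}2^{-k/H}\le\frac12+\frac{8H^3}{\ln2}\le12H^3.$$
Summing over epochs and using $|W_a|\le2r_an$ proves the claim.

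**Step 4: All but $9H^4$ seeds are starved in at most $6\theta E$ epochs.** Call a starved seed *exceptional* in an epoch if either of the following holds:

- its level exceeds that of every other starved seed;
- its level exceeds $E-H$.

At most one seed is of the first kind. Seeds of the second kind use distinct avoided names of rate above $\theta/4$, so there are at most $8H^3$ of them. Each epoch thus has at most $9H^3$ exceptional seeds. Call a seed *lost* if it is exceptional in more than $\theta E$ epochs. At most $9H^4$ seeds are lost.

Let $i$ be a seed that is not lost, and let $e_1<\dots<e_m$ be the epochs in which it is starved. The function $\psi(e)=\ell_i(e)+e$ is nondecreasing, and $\psi(E+1)-\psi(1)\le2E$.

Take $k\ge2$ such that $i$ is not exceptional in $e_k$. By Step 2, it confirms $e_{k-1}$ in epoch $e_k$. The level proposed by this confirmation satisfies
$$\ell_i(e_{k-1})+H-(e_k+1-e_{k-1})\le\ell_i(e_k)+H-1\le E,$$
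so the cap does not reduce it. Hence
$$\psi(e_k+1)-\psi(e_{k-1})\ge H.$$
Each increment $\psi(e+1)-\psi(e)$ appears in at most two of these differences. So there are at most $4E/H=4\theta E$ such indices $k$. Since $\theta E\ge1$, we conclude that $m\le1+4\theta E+\theta E\le6\theta E$.

**Step 5: The cost.** Suppose a seed is forced and not lost. By (2), $|U|\ge S\ge13\theta D$. Its starved epochs and the slots after the last epoch together contain at most $7\theta D$ slots. In every other epoch $e$, it covers at least $r_0(|U_e|-5\theta n)$ outages. By (2) again,
$$v\ge|C\cap U|\ge r_0(|U|-12\theta D)\ge r_0\theta D=\frac{D}{2H^2N}.$$
So $F\le L\le2H^2Nv$ for this seed. Lost seeds have $F\le L$. Averaging over seeds,
$$\mathbb EX\le\frac{24H^3D+9H^4L}{N}+2H^2Nv\le\frac{11H^4D}{N}+2H^2Nv.$$
The theorem follows from (1). ∎

### Proof of Theorem 4

**Lower bound.** Write the ratio as $1+(K-1)x$. Then $\mathbb EX\le xL$ whenever $|U|=S$. Theorem 1 gives $x>0$, and we may assume $x<1/7$. Let $h=\lfloor L/2\rfloor\ge L/3$ and $J=[S+h]$. Call a seed *light* if its calendar contains at most $2xL$ slots of $J$.

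On the trace $U=[S]$, a seed either rents all its calendar slots in $J$, or finishes within $J$. In the latter case it uses at most $h$ spot slots, so $X\ge L/2>2xL$. Thus every seed that is not light has $X>2xL$. By Markov's inequality, the light seeds have total probability at least $1/2$.

Let $k=\lfloor h/(2xL)\rfloor$. Since $h/(2xL)\ge1/(6x)>1$, we have $k\ge1/(12x)$. Let $A$ consist of the $k$ most probable light seeds, or of all light seeds if there are fewer. Then
$$\Pr(A)\ge\tfrac12\min\{1,k/N\}.$$

The calendars in $A$ occupy at most $h$ slots of $J$. Choose as outages $S$ slots of $J$ that avoid them all. Every seed in $A$ is then forced within $J$, having done at most $h$ units of work. It therefore has $X\ge L/2$, so $\Pr(A)\le2x<1/2$. It follows that $2x\ge k/(2N)\ge1/(24xN)$, and hence $x\ge1/(7\sqrt N)$. The $\Omega(\sqrt K)$ term comes from Theorem 1.

**Upper bound.** Let $N'=\min\{N,\lceil K\rceil\}$ and $H=\lceil13D/S\rceil$. Apply Lemma 1 with $n=D$ to $N'$ names of rate $1/\sqrt{N'}$, which is possible for large $c_1$. Use the resulting sets as equally likely calendars.

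At most $2H^2\sqrt{N'}$ calendars have deficit at least $\theta$ on $U$. If any other calendar is forced, (2) gives
$$v\ge\frac{S-\theta D}{\sqrt{N'}}\ge\frac{D}{H\sqrt{N'}}.$$
Hence
$$\mathbb EX\le\frac{2D+2H^2L}{\sqrt{N'}}+H\sqrt{N'}\,v,$$
and (1) gives $CR=O(K/\sqrt N+\sqrt K)$. ∎

### Proof of Corollary 1

Both lower bounds follow from Theorem 1.

For (a), run RELAY with $N'=\min\{N,\lceil\sqrt{K/\mu}\,\rceil\}$ seeds. Then $G\le\mu(N'-1)\le\sqrt{\mu K}$. Since $L\ge K$, Theorem 2 gives $CR\le2+K/N+2\sqrt{\mu K}$. Also $CR\le K$.

For (b), let $N'$ be the largest power of two not exceeding $\min\{N,\sqrt K\}$. If $N'=1$, then $K/N+\sqrt K\ge K/2$, and any blind policy suffices. Otherwise $(N'\log_2N')^3=O(K^2)$, so Theorem 3 applies for large $c_2$. It gives $CR=O(K/N'+N')=O(K/N+\sqrt K)$. ∎

## VII. Final Thoughts

For long jobs and a fixed ratio $D/L>1$, about $\frac12\log_2K$ random bits give the full benefit of randomization, up to a constant factor. This holds whether or not the scheduler can watch the spot market while it runs on-demand. Fixing reservations in advance doubles the number of bits. Equivalently, about $\sqrt K$ identical jobs on a common trace reach total-cost ratio $O(\sqrt K)$ with no randomness, monitoring or communication, whereas fixed calendars need a batch of order $K$.

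RELAY needs only a counter. ECHO has large constants and searches a codebook of size exponential in $N$. Three questions remain open: whether ECHO can be made efficient, whether a blind policy can attain the exact value $1+(K-1)/N$, and how the trade-off changes when switching is costly.
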